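\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{Commutative Equivalence in Finite Codes\\ Fails by an Unbounded Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The words of a uniquely decodable code cannot always be rearranged into a prefix-free code. We measure this failure for finite binary codes with words of length at most $n$. Every such code can be rearranged into a prefix-free code after $O(\log\log n)$ copies of each letter are added to each word, and this order is best possible. Every such code splits into $O(\log n)$ parts that can each be rearranged into a prefix-free code, and for large $n$ some need $(\log n)^c$ parts, where $c>0$ is absolute. Thus commutative equivalence holds neither up to an additive constant nor up to a constant factor. Our examples have finite deciphering delay. They are built from random walks and from randomized encodings of branching programs.
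\end{abstract}

\section{Introduction}
\subsection{Some Background on Codes}

Our general reference is~\cite{BPR}. The alphabet is always $\{a,b\}$.

\begin{notation}
A word $w$ has length $|w|$, and contains $[w]_a$ letters $a$ and $[w]_b$ letters $b$. We write $w[s,s']$ for the factor formed by its letters in places $s+1,\dots,s'$. Logarithms are in base $2$, and $\binom mr=0$ unless $0\le r\le m$. All implied constants are absolute.
\end{notation}

\begin{definition}
A \emph{code} is a finite set $C$ of nonempty words such that no word has two different factorizations into elements of $C$. It has \emph{finite deciphering delay} if, for some $\ell$, a product $w_1\cdots w_\ell$ of codewords can be a prefix of a product $w'_1\cdots w'_m$ of codewords only when $w_1=w_1'$. It is \emph{commutatively prefix} if there is a bijection $w\mapsto w'$ from $C$ onto a prefix-free code with $[w']_a=[w]_a$ and $[w']_b=[w]_b$ for all $w$.
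\end{definition}

By the Kraft--McMillan theorem, a bijection onto a prefix-free code that preserves lengths always exists. It was conjectured that both letter counts can be preserved as well~\cite{CG,PS}, and Shor~\cite{Shor} gave a counterexample. The version for maximal codes has recently been refuted too, by an example of Gilburg presented in~\cite{DGPR}.

This leaves the question of what weaker statement holds for all codes. Kraizberg~\cite{Kra} considers preserving only the sum of $2^{[w]_a}$ over the codewords of each length. This gives up the bijection, and he asks how close the two cardinalities can be kept. His paper is our starting point, though we do not use its results. We keep the bijection, and ask how much the letter counts have to change.

\subsection{The Load of a Code and Main Results}

\begin{definition}
For a finite set $C$ of nonempty words and integers $0\le p\le N$, let
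\[
\rho_{N,p}(C)=\binom Np^{-1}\sum_{w\in C}\binom{N-|w|}{p-[w]_a}.
\]
This is the expected number of prefixes in $C$ of a uniformly random word of length $N$ with $p$ letters $a$. The \emph{load} of $C$ is $\rho(C)=\sup_{N,p}\rho_{N,p}(C)$.
\end{definition}

The load is the counterpart of the Kraft sum, by the following classical criterion (see~\cite{CG} and \cite[Theorem~14.6.4]{BPR}).

\begin{lemma}\label{lem:crit}
A finite set $C$ of nonempty words is commutatively prefix if and only if $\rho(C)\le1$.
\end{lemma}

Indeed, a word has at most one prefix in a prefix-free code. Conversely, rearrange the words of $C$ in order of length. When $w$ is reached, the inequality $\rho_{|w|,[w]_a}(C)\le1$ leaves a rearrangement of $w$ that has no earlier choice as a prefix.

Earlier quantitative work concerns codes $C\subseteq a^*ba^*$ with words of length at most $n$, for which $\rho_{n,n-1}(C)=|C|/n$. This ratio is $16/15$ for Shor's code. Cordero~\cite{Cor} raised it to $13/12$, and Hansel~\cite{Han} bounded it by $1+1/\sqrt2$. The maximal code of~\cite{DGPR} has $\rho_{9,5}=127/126$. Our main result is that for general codes there is no constant bound.

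\begin{theorem}\label{thm:lower}
There is $c>0$ such that for all sufficiently large $n$ there is a code $C$, with finite deciphering delay and with words of length at most $n$, that satisfies
\[
\rho_{N,N/2}(C)\ge(\log n)^c\qquad\text{for some even }N.
\]
\end{theorem}

The growth is nevertheless slow.

\begin{theorem}\label{thm:upper}
Every code $C$ with words of length at most $n$, where $n\ge2$, satisfies $\rho(C)=O(\log n)$.
\end{theorem}

Together these give a weak form of commutative equivalence whose order is optimal.

\begin{definition}
The \emph{overhead} $t(C)$ is the least integer $t\ge0$ for which there is a bijection $w\mapsto w'$ from $C$ onto a prefix-free code with
\[
[w']_a\le[w]_a+t,\qquad [w']_b\le[w]_b+t\qquad\text{for all }w\in C.
\]
We write $\chi(C)$ for the least number of commutatively prefix codes whose union is $C$.
\end{definition}

\begin{theorem}\label{thm:main}
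As $n\to\infty$, with maxima taken over codes with words of length at most $n$,
\[
\max_C t(C)=\Theta(\log\log n)\qquad\text{and}\qquad(\log n)^c\le\max_C\chi(C)=O(\log n).
\]
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:lower} borrows three ideas. Lemma~\ref{lem:IK} is the randomized encoding of Ishai and Kushilevitz~\cite{IK} (see also~\cite{AIK}), which continues work of Feige, Kilian and Naor~\cite{FKN}. The rule~\eqref{eq:rule} is Liggett's extra head rule~\cite{Lig}. Giving each scale a set of positions that no other scale can use is modelled on sparse families in harmonic analysis~\cite{LN}.
\end{remark}

\section{Proofs of Main Results}
\subsection{Proof of Theorem~\ref{thm:lower}}

We cut a balanced word of length $N$ shortly before its end, and we allow many different scales for the length of the removed piece. Each scale could contribute a constant to the load. The difficulty is that a reader of a concatenation cannot tell which scales were used.

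In Step~1 we show that a short message per word resolves this ambiguity, at a much lower cost than naming the scale. The message depends on the neighbouring words, which a codeword cannot see. In Steps~2 and~3 we select codewords in such a way that every concatenation nevertheless determines its messages. In Step~4 we count the selected words.

\begin{notation}
Let $W$ be a sufficiently large power of $4$; the symbol $o(1)$ refers to $W\to\infty$. Put
\[
L=W^{13},\quad J=W^{11},\quad R=W^{32},\qquad u_\sigma=W^{20\sigma},\quad q_\sigma=u_\sigma^2,\quad M_\sigma=Rq_\sigma .
\]
A \emph{scale} is an integer $\sigma$ with $1\le\sigma<L$. The integer $\nu\ge q_L$ will be fixed in Step~3.
\end{notation}

\subsubsection*{Step 1: Sketches and messages}

A sketch will be a coarse picture of the walk traced by a codeword, together with two labels. All intervals in this step are intervals of integers.

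\begin{definition}
Consider a tuple $(\alpha,\beta,c,\tau,e)$, where $c\colon[\alpha,\beta]\to\mathbb Z$, $\tau$ is a scale, and $e\in[0,q_L)$ has residue $\bar e<q_\tau/2$ modulo $q_\tau$. Put $d=\nu-(\beta-\alpha)$ and $f(s)=c(\alpha+s)-c(\alpha)$. With $M=M_\tau$, put
\[
D(m)=f(\nu-m)-\frac1M\sum_{s=2M+1}^{3M}f(s-m)\qquad(d\le m\le2M).
\]
The tuple is a \emph{sketch} if $2\le d\le 2M$ and the following hold.
\begin{itemize}
\item[(S1)] For every scale $\sigma$ and all $s,s'\in[0,9M_\sigma]$,
\[|f(s)-f(s')|\le W\sqrt{\max(|s-s'|,q_\sigma)}.\]
\item[(S2)] For every scale $\sigma$, the average of $f$ over $(2M_\sigma,3M_\sigma]$ has absolute value at least $W^2u_\sigma$.
\item[(S3)] $d+\bar e$ is the largest $m\in[d,2M]$ with $D(m)\le0$, and $|D(d)|\le W^2u_\tau/2$.
\end{itemize}
\end{definition}

Take any sequence of sketches indexed by $k\in\mathbb Z$, and define
\[
\xi_k=\alpha_{k+1}-\alpha_k+d_k,\qquad \eta_k=c_k(\beta_k)-c_{k+1}(\alpha_{k+1}).
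\]
Fix $k$, and write $u,q,M$ for the parameters of the scale $\tau_k$. We compare consecutive sketches by a function $\Phi_k$ and by a version of it on a grid:
\begin{align*}
\Phi_k(x)&=c_{k+1}(x+\xi_k)+\eta_k-c_k(x),\\
\widetilde\Phi_k(y)&=c_{k+1}\bigl(qy+q\lceil\xi_k/q\rceil\bigr)+\eta_k-c_k(qy).
\end{align*}
Let
\[
y_k=\lceil\alpha_k/q\rceil+1,\qquad E_k=\{y\in[y_k,y_k+4R):|\widetilde\Phi_k(y)|\ge W^2u/4\}.
\]
The function $\Psi(s)=\Phi_k(\alpha_k+s)$ equals $f_{k+1}(d_k+s)+f_k(\nu-d_k)-f_k(s)$. Since $\sqrt M=W^{16}u$, conditions (S1) and (S3) give, for $s,s'\in[0,5M]$ and $y\in[y_k,y_k+4R)$,
\begin{equation}\label{eq:reg}
\begin{gathered}
|\Psi(s)-\Psi(s')|\le2W\sqrt{\max(|s-s'|,q)},\\
|\Psi(s)|\le W^{18}u,\qquad|\widetilde\Phi_k(y)-\Phi_k(qy)|\le Wu.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:E}
$|E_k|\ge4R/J$.
\end{lemma}

\begin{proof}
The average of $\Psi$ over $I=(2M-d_k,3M-d_k]$ is $D_k(d_k)$ plus the average of $f_{k+1}$ over $(2M,3M]$. By (S2) and (S3), its absolute value is at least $W^2u/2$.

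Suppose that $|E_k|<4R/J$. Call the points $qy-\alpha_k$ with $y\in[y_k,y_k+4R)\setminus E_k$ \emph{quiet}. At a quiet point, $|\Psi|\le W^2u/4+Wu$. Every point of $I\subseteq[0,3M]$ lies within $(|E_k|+2)q\le5M/J$ of a quiet point. All but at most $(|E_k|+1)q\le5M/J$ points of $I$ lie within $q$ of one. By~\eqref{eq:reg}, the average of $|\Psi|$ over $I$ is at most
\[
\frac{W^2u}4+3Wu+\frac5J\cdot2W\sqrt{5M/J}=\frac{W^2u}4+O(Wu),
\]
a contradiction.
\end{proof}

By Lemma~\ref{lem:E}, there is a least $y_k^*\in[y_k,y_k+4R)$ for which
\begin{equation}\label{eq:rule}
r_k:=J\,\bigl|E_k\cap[y_k,y_k^*]\bigr|-(y_k^*-y_k+1)\ge0.
\end{equation}
Minimality gives $y_k^*\in E_k$ and $r_k<J$. Define the \emph{offset} $o_k=q(y_k^*-y_k+1)$ and the \emph{pointer} $x_k=\alpha_k+o_k$. Then $q\le o_k\le4M$ and $\lceil x_k/q\rceil=y_k^*$. By~\eqref{eq:reg},
\begin{equation}\label{eq:level}
u\le|\Phi_k(x)|\le W^{18}u\qquad\text{whenever }|x-x_k|\le q.
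\end{equation}
So the size of $\Phi_k$ near the pointer reveals the scale. In the next lemma and below, primes refer to a second sequence of sketches.

\begin{lemma}\label{lem:pointer}
Suppose that $c_l$ and $c_l'$ agree on their common domain for $l=k,k+1$, and that $\xi_k=\xi_k'$ and $\eta_k=\eta_k'$. Suppose also that $r_k=r_k'$, that $y_k^*\equiv y_k^{*\prime}\pmod2$, and that $|x_k-x_k'|\le q_{\max(\tau_k,\tau_k')}$. Then $\tau_k=\tau_k'$ and $o_k=o_k'$.
\end{lemma}

\begin{proof}
The functions $\Phi_k$ and $\Phi'_k$ agree where both are defined. Say $\tau_k\ge\tau_k'$. By~\eqref{eq:level},
\[u_{\tau_k}\le|\Phi_k(x_k')|\le W^{18}u_{\tau_k'},\]
so the scales are equal. Then $y_k^*$ and $y_k^{*\prime}$ differ by at most $1$, and by parity they are equal.

Suppose that $y_k<y_k'$. The sets $E_k$ and $E_k'$ agree on $[y_k',y_k^*]$, so $r_k=r_k'$ gives $J|E_k\cap[y_k,y_k'-1]|=y_k'-y_k$. This contradicts the minimality of $y_k^*$. By symmetry $y_k=y_k'$, and hence $o_k=o_k'$.
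\end{proof}

The \emph{parent} of $k$ is the largest $p\in[k-W,k)$ with $\tau_p\ge\tau_k$. If there is no such $p$, then $k$ is an \emph{orphan}. Otherwise $k$ is a \emph{repeat} if $\tau_p=\tau_k$, and a \emph{child of $p$} if $\tau_p>\tau_k$.

The \emph{mark} of an orphan $k$ is $k+\lfloor\tau_k/W^{12}\rfloor\in[k,k+W)$. If $k<l\le k+W$ are orphans, then $\tau_k<\tau_l$. Hence later orphans always have strictly larger marks.

\begin{definition}
The \emph{message} $\mu_k$ consists of the following items.
\begin{itemize}
\item[(M1)] $\xi_k\bmod2$ and $\eta_k\bmod4\sqrt W$.
\item[(M2)] The type of $k$ (orphan, repeat or child). For an orphan, also $\tau_k\bmod W^{12}$. For a repeat, also the distance to the parent. For a child, also the distance to the parent, $r_k$, and $y_k^*\bmod 2$.
\item[(M3)] One bit, which tells whether $k$ is the mark of an orphan.
\item[(M4)] The residue modulo $q_L$ of $e_k+\sum_l o_l$, where $l$ runs over the children of $k$.
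\end{itemize}
\end{definition}

Item (M2) fits in $2+\log(2W^{12})$ bits. So a message is a string of $\kappa$ bits, where
\begin{equation}\label{eq:kappa}
2^\kappa=128\,Lq_L/\sqrt W.
\end{equation}
There are $(L-1)q_L/2$ pairs of labels $(\tau,e)$. The ratio of these two numbers is the source of the large load.

\begin{lemma}\label{lem:decode}
Let two sequences of sketches coincide for $k\le0$. Suppose that for all $k\le6W$ the functions $c_k,c_k'$ agree on their common domain, and
\[
|\xi_k-\xi_k'|\le1,\qquad|\eta_k-\eta_k'|<4\sqrt W,\qquad\mu_k=\mu_k'.
\]
Then the sequences coincide for $k\le4W+1$.
\end{lemma}

\begin{proof}
By (M1) and (M2), the two sequences have the same $\xi_k$, $\eta_k$, types and parents for $k\le6W$.

\medskip\noindent\textbf{Claim.} \emph{If $p\le4W+1$, $\alpha_p=\alpha_p'$ and $\tau_p=\tau_p'$, then the two sketches at $p$ coincide, and $\tau_k=\tau_k'$ for every child $k$ of $p$.}\medskip

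The functions $D_p,D_p'$ agree on their common domain, so (S3) gives $d_p+\bar e_p=d_p'+\bar e_p'$. In either sequence, the offsets of the children of $p$ have sum at most $4WM_{\tau_p-1}<q_{\tau_p}/2$. Reducing (M4) modulo $q_{\tau_p}$ therefore gives an equality of integers,
\[\bar e_p+\sum_l o_l=\bar e_p'+\sum_l o_l',\]
with sums over the children of $p$. Since $\alpha_{l+1}=\alpha_l+\xi_l-d_l$, every child $k$ of $p$ satisfies
\[
x_k'-x_k=\sum_{p<l<k}(d_l-d_l')+\sum_{\substack{l\text{ child of }p\\ l\ne k}}(o_l-o_l').
\]
Treat the children from last to first, and assume that $o_l=o_l'$ for all children $l>k$. Put $\sigma=\max(\tau_k,\tau_k')$. Every index strictly between $p$ and $k$ has scale less than $\sigma$ in both sequences. Hence $|x_k-x_k'|\le6WM_{\sigma-1}\le q_\sigma$, and Lemma~\ref{lem:pointer} gives $\tau_k=\tau_k'$ and $o_k=o_k'$.

Once all these offsets agree, (M4) gives $e_p=e_p'$. Then $d_p=d_p'$ and $\beta_p=\beta_p'$, which proves the claim.

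\medskip
Now let $1\le p\le4W+1$, and suppose that the sequences coincide before $p$. Then $\alpha_p=\alpha_p'$, so by the claim it suffices to show that $\tau_p=\tau_p'$. For a repeat this is immediate. For a child it follows from the claim applied to the parent. If $p$ is an orphan, its mark is the least mark in $[p,p+W)$ that does not belong to an earlier orphan. By (M3) this is the same in both sequences, and together with (M2) it determines $\tau_p$.
\end{proof}

\subsubsection*{Step 2: An algebraic encoding of the messages}

The \emph{summary} $\omega$ of a sketch lists, in binary, the numbers
\[
\tau,\quad e,\quad d,\quad f(\nu-d),\quad\alpha\bmod q_L,\quad c(\alpha)\bmod4\sqrt W,
\]
and, for each scale $\sigma$, a table of the values $c(q_\sigma y)-c(\alpha)$ for $0\le y-\lceil\alpha/q_\sigma\rceil\le8R$. By (S1) and (S3), each entry has $O(L\log W)$ bits. So summaries have a fixed format of length $W^{O(1)}$, which does not depend on $\nu$. Put $T=4W$.

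A \emph{branching program of size $S$} with inputs $\omega_1,\dots,\omega_T$ is a directed graph on $\{0,\dots,S\}$ whose edges go from smaller to larger vertices. Each edge is open or closed according to a function of a single input. The output is the parity of the number of open paths from $0$ to $S$.

\begin{lemma}\label{lem:BP}
There is a map $F$, depending only on $W$, such that $\mu_{k+2W}=F(\omega_{k+1},\dots,\omega_{k+T})$ for every sequence of sketches and every $k$. Each bit of $F$ is computed by a branching program of size $W^{O(1)}$.
\end{lemma}

\begin{proof}
The value $\widetilde\Phi_k(y)$ is $f_k(\nu-d_k)$, plus a table entry of $\omega_{k+1}$, minus a table entry of $\omega_k$. The places of these entries are determined by $\tau_k$, $y-y_k$, $d_k$ and the residues of $\alpha_k,\alpha_{k+1}$ modulo $q_L$. Hence $\omega_k$ and $\omega_{k+1}$ determine $r_k$, $o_k$, $y_k^*\bmod2$ and (M1). Types, parents and marks depend only on the scales. It follows that $\mu_k$ is determined by $\omega_{k-2W+1},\dots,\omega_{k+W+1}$.

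This computation has a bounded number of stages. Each stage performs $W^{O(1)}$ independent operations of the following kinds: comparison, multiplication or division by a power of two, addition of $W^{O(1)}$ integers, table look-up, and counting or searching among $W^{O(1)}$ indices. Each can be done in work space $O(\log W)$, and so can a bounded composition of such stages~\cite[Chapter~4]{AB}. For each output bit, take the configuration graph of such a machine, with a clock and a single accepting configuration. This is the required program.
\end{proof}

\begin{lemma}[Ishai--Kushilevitz]\label{lem:IK}
There are a vector space $V$ over $\mathbb F_2$ of dimension $W^{O(1)}$, a group $H$ of affine bijections acting freely on $V$ with $|V|=2^\kappa|H|$, and maps $v_1,\dots,v_T$ from summaries to $V$, such that the $H$-orbit of $\sum_{l=1}^Tv_l(\omega_l)$ determines $F(\omega_1,\dots,\omega_T)$.
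\end{lemma}

\begin{proof}
It suffices to treat one output bit and take direct products. Let its program have size $S$. Consider the $S\times S$ matrices over $\mathbb F_2$ with ones just below the diagonal and zeros further below. Identify this set with the vector space $V$ of entries on and above the diagonal.

For $0\le x<y\le S$, let the entry $(x+1,y)$ indicate whether there is an open edge $x\to y$. This element of $V$ has the form $\sum_lv_l(\omega_l)$. The leading principal minors of the matrix satisfy the same recursion as the numbers of open paths from $0$. So its determinant is the output.

Let $H$ act by upper unitriangular matrices on the left, and on the right by adding a combination of the first $S-1$ columns to the last. Then $|H|=2^{\binom S2+S-1}=|V|/2$, and the action preserves the determinant. Using the ones below the diagonal, these operations clear every entry on or above the diagonal except $(1,S)$. So there are exactly two orbits, and counting shows that the action is free.
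\end{proof}

\subsubsection*{Step 3: The code}

Let $\Gamma$ be the group of all affine bijections of $V$. Let $G=\Gamma^{T+1}$, with coordinates written $g^{(0)},\dots,g^{(T)}$. Let $B$ be the least power of two with $B\ge\max(L,\log|G|)$, and put
\[
U=4^B,\qquad Y=q_LU^2,\qquad N=Y^3,\qquad\nu=N/U^2 .
\]
Then $B$ divides $U$, and
\begin{equation}\label{eq:size}
\log N=W^{O(1)}.
\end{equation}
Fix a surjection $\phi\colon\{a,b\}^B\to G$, and extend it multiplicatively to words whose length is divisible by $B$. Fix also an element $g_*\in G$, to be chosen in Step~4.

Let $w$ be a word of length divisible by $B$. Its \emph{height} $h(s)$ is the number of letters $a$ minus the number of letters $b$ in $w[0,s]$. Among the multiples of $B$ in $[0,|w|]$, the first one with the greatest height is the \emph{peak} $z$. Let $[\alpha,\beta]$ be the set of integers $x$ with $0\le z+xU^2\le|w|$, and put
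\[
c(x)=\Bigl\lfloor\frac{h(z+xU^2)-h(z)}U\Bigr\rfloor,\qquad i=\phi(w[0,z])\,g_*,\qquad j=\phi(w[z,|w|]).
\]
The \emph{head} of $w$ is $w[0,z+\alpha U^2]$, and its \emph{tail} is $w[z+\beta U^2,|w|]$. Both are shorter than $U^2$.

\begin{definition}
A triple $(w,\tau,e)$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] $(\alpha,\beta,c,\tau,e)$ is a sketch. Denote its summary by $\omega$.
\item[(A2)] $Y<z<|w|-Y$, $|h(z+\alpha U^2)|\le\sqrt W\,U$, and the tail has length at most $U$.
\item[(A3)] $j^{(0)}\in H$ and $i^{(T)}(0)=0$. For $1\le l\le T$, the composition $i^{(l-1)}j^{(l)}$ is the translation by $v_l(\omega)$.
\item[(A4)] $\phi(w[z,s])\ne j$ for every multiple $s$ of $B$ with $z+\beta U^2\le s<|w|$.
\end{itemize}
Let $C$ be the set of words that occur in admissible triples.
\end{definition}

By (A1), every word of $C$ has length between $N-2M_{L-1}U^2$ and $N$.

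\begin{lemma}\label{lem:code}
Let $(w_k,\tau_k,e_k)$ and $(w_k',\tau_k',e_k')$ be admissible for $1\le k\le9W$. If $w_1\cdots w_{9W}$ is a prefix of $w_1'\cdots w_{9W}'$, then $(w_1,\tau_1,e_1)=(w_1',\tau_1',e_1')$.
\end{lemma}

\begin{proof}
Extend both sequences to all $k\in\mathbb Z$ by one fixed admissible triple. Place the two concatenations so that $w_1$ and $w_1'$ start at position $0$. We check the hypotheses of Lemma~\ref{lem:decode}.

\emph{Peaks.} For $k\le9W$, corresponding ends of $w_k$ and $w_k'$ are at distance at most $18WM_{L-1}U^2\le Y$. By (A2), both peaks lie in the overlap of the two words. Each is the first multiple of $B$ of greatest height in this overlap. So they occupy the same position $z_k$, and $c_k,c_k'$ agree on their common domain.

For $k<9W$, consider the factor between $z_k$ and $z_{k+1}$, which is common to the two concatenations. It contains the tail of $w_k$ and the head of $w_{k+1}$. Its length exceeds $(\beta_k-\alpha_{k+1})U^2=(\nu-\xi_k)U^2$ by a number in $[0,2U^2)$. By (A2), its total height differs from $\eta_kU$ by at most $(\sqrt W+2)U$. The same holds with primes. Hence $|\xi_k-\xi_k'|\le1$ and $|\eta_k-\eta_k'|<4\sqrt W$.

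\emph{Messages.} The element $g_k=j_ki_{k+1}$ is the image of this factor under $\phi$, multiplied by $g_*$. So $g_k=g_k'$ for $k<9W$. Regrouping gives
\[
g_k^{(0)}g_{k+1}^{(1)}\cdots g_{k+T}^{(T)}
=j_k^{(0)}\bigl(i_{k+1}^{(0)}j_{k+1}^{(1)}\bigr)\cdots\bigl(i_{k+T}^{(T-1)}j_{k+T}^{(T)}\bigr)\,i_{k+T+1}^{(T)}.
\]
By (A3), this affine map sends $0$ to
\begin{equation}\label{eq:orbit}
j_k^{(0)}\Bigl(\sum_{l=1}^Tv_l(\omega_{k+l})\Bigr).
\end{equation}
For $k<5W$ this vector is therefore the same in both sequences. Since $j_k^{(0)}\in H$, Lemmas~\ref{lem:BP} and~\ref{lem:IK} give $\mu_{k+2W}=\mu_{k+2W}'$.

\emph{Conclusion.} By Lemma~\ref{lem:decode}, the sketches coincide for $k\le T+1$. Since $H$ acts freely, \eqref{eq:orbit} with $k=1$ shows that $j_1$ and $j_1'$ agree in coordinate $0$. The words $w_1,w_1'$ have the same start and the same peak, so $i_1=i_1'$. Now (A3) gives $j_1=j_1'$. As $\beta_1=\beta_1'$, condition (A4) prevents either word from being longer than the other.
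\end{proof}

We may append copies of a fixed codeword to any two factorizations. So Lemma~\ref{lem:code} shows that $C$ is a code with finite deciphering delay. It also shows that each $w\in C$ belongs to only one admissible triple.

\subsubsection*{Step 4: The load}

Let $X$ be a uniformly random word of length $N$ with $N/2$ letters $a$. Let $h$ be its height, and put $Z(s)=h(sU^2)/U$ for $s\in[0,\nu]$ with $sU^2\in\mathbb Z$. Let $\mathcal G$ be the event that all of the following hold.
\begin{itemize}
\item[(G1)] $\max h\ge3Y$.
\item[(G2)] $|Z|\le\sqrt W$ on $[0,1]$. For every scale $\sigma$ and all $s,s'\in[0,10M_\sigma]$, both $|Z(s)-Z(s')|$ and $|Z(\nu-s)-Z(\nu-s')|$ are at most $\frac W2\sqrt{\max(|s-s'|,q_\sigma)}$.
\item[(G3)] For every scale $\sigma$, the average of $Z$ over the integers in $(2M_\sigma,3M_\sigma]$ has absolute value at least $2W^2u_\sigma$.
\item[(G4)] For every multiple $s$ of $B$ in $[N-Y,N-U]$, the elements $\phi(X[s,s'])$, with $B\mid s'$ and $s\le s'\le s+U$, exhaust $G$.
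\end{itemize}
For a scale $\tau$ and $M=M_\tau$, let $\mathcal A_\tau$ be the event
\[
|Z|\le\sqrt M\text{ on }[0,3M],\qquad Z(\nu-2M)\ge2\sqrt M,\qquad Z(\nu-M)\le-2\sqrt M.
\]

\begin{lemma}\label{lem:prob}
There is an absolute constant $c_0>0$ such that $\mathbb P(\mathcal G\cap\mathcal A_\tau)\ge c_0$ for every scale $\tau$.
\end{lemma}

\begin{proof}
By the reflection principle, (G1) has probability $\binom N{N/2+3Y}/\binom N{N/2}=1-O(Y^2/N)$. Since $h(N)=0$, the other events depend only on the first $Y$ and the last $Y$ letters. Comparing sampling with and without replacement, we may treat these letters as independent and uniform, with an error $O(Y^2/N)=o(1)$.

For (G2), consider an interval in $[0,10M_\sigma]$ of length $\ell$ whose ends are multiples of $q_\sigma$. By Hoeffding's maximal inequality, $Z$ moves more than $\frac W8\sqrt\ell$ away from its initial value on this interval with probability at most $2\exp(-W^2/128)$. There are $W^{O(1)}$ such intervals over all scales. Any $s,s'$ lie in one with $\ell\le3\max(|s-s'|,q_\sigma)$. The same argument applies to $Z(\nu-s)$, and the same inequality handles $[0,1]$. So (G2) fails with probability $o(1)$.

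For (G3), condition on all letters after the first $2M_\sigma U^2$. The average is then $Z(2M_\sigma)$ plus a constant. Each value of $h(2M_\sigma U^2)$ has probability $O(1/(U\sqrt{M_\sigma}))$. So the condition fails at $\sigma$ with probability $O(W^2u_\sigma/\sqrt{M_\sigma})=O(W^{-14})$. There are fewer than $W^{13}$ scales.

For (G4), each new block of $B$ letters brings the product to a prescribed element of $G$ with conditional probability at least $2^{-B}$. So (G4) fails with probability at most $Y|G|\exp(-2^B/B)=o(1)$.

Thus $\mathbb P(\mathcal G)=1-o(1)$. By Donsker's theorem, $\mathbb P(\mathcal A_\tau)$ tends to a positive constant. The convergence is uniform in $\tau$, because the probability for independent letters depends only on $M_\tau U^2$.
\end{proof}

Suppose that $\mathcal G\cap\mathcal A_\tau$ holds. By (G1), the peak $z$ of $X$ lies in $(2Y,N-2Y)$. It is also the peak of every prefix whose length is a multiple of $B$ and at least $N-Y$. All these prefixes share $\alpha$ and $i$ with $X$, and their functions $c$, $f$, $D$ are restrictions of those of $X$.

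Put $\vartheta=z/U^2+\alpha\in[0,1)$. Then $f(s)-f(s')$ differs from $Z(s+\vartheta)-Z(s'+\vartheta)$ by less than $1$. By (G2), the inequality in (S1) holds for $f$, and also for $s\mapsto f(\nu-s)$ on $[1,9M_\sigma]$. Moreover $|f-Z|\le Wu_\sigma$ on these two ranges. Hence (G3) gives (S2).

Write $u,q,M$ for the parameters of $\tau$. The event $\mathcal A_\tau$ gives $D(M)<0<D(2M)$. Let $m$ be the largest integer in $[M,2M)$ with $D(m)\le0$. The function $D$ changes by at most $2Wu$ when its argument changes by at most $q$. In particular $|D(m)|\le2Wu$.

Take any of the $q_L/2$ permitted values of $e$, and put $d=m-\bar e$ and $\beta=\alpha+\nu-d$. Then $|D(d)|\le4Wu$, so $(\alpha,\beta,c,\tau,e)$ is a sketch. Let $\omega$ be its summary.

Next take any $\gamma\in H$. There is a unique $j\in G$ such that $j^{(0)}=\gamma$ and $i^{(l-1)}j^{(l)}$ is the translation by $v_l(\omega)$ for $1\le l\le T$. The position $z+\beta U^2$ is a multiple of $B$ in $[N-Y,N-U]$. By (G4), there is a least multiple $s$ of $B$ in $[z+\beta U^2,z+\beta U^2+U]$ with $\phi(X[z,s])=j$. The triple $(X[0,s],\tau,e)$ is then admissible, provided that $i^{(T)}(0)=0$.

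Different choices of $(\tau,e,\gamma)$ give different prefixes, because a codeword determines its labels and its element $j$. Finally, choose $g_*$ uniformly at random. Then $i$ is uniform in $G$ and independent of $X$, so $i^{(T)}(0)=0$ has probability $1/|V|$. By Lemma~\ref{lem:prob} and~\eqref{eq:kappa}, some choice of $g_*$ gives
\[
\rho_{N,N/2}(C)\ge c_0(L-1)\,\frac{q_L}2\,\frac{|H|}{|V|}=\frac{c_0(L-1)q_L}{2^{\kappa+1}}\ge\frac{c_0}{512}\sqrt W .
\]
By~\eqref{eq:size}, for every large $n$ we can take $W\ge(\log n)^{\Omega(1)}$ while keeping $N\le n$. This proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

The notation of the previous subsection is no longer in force. We bound $\rho_{N,p}(C)$ for fixed $N$ and $p$. A code contains at most one power of each letter, so we may assume that $0<p<N$. Put $\theta=p/N$ and
\[
\pi(w)=\theta^{[w]_a}(1-\theta)^{[w]_b},\qquad\delta(w)=[w]_a-\theta|w|,\qquad s_m=\sqrt{1+m\theta(1-\theta)}.
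\]
For a set of words, $\pi$ denotes the sum over the set. Every code $C_0$ satisfies $\pi(C_0)\le1$ \cite[Theorem~2.4.5]{BPR}; the case $\theta=2/3$ is \cite[Lemma~2.5]{Kra}.

Let $P_m(x)$ be the probability that $\delta=x$ for a word of length $m$ with law $\pi$. Then
\begin{equation}\label{eq:rho}
\rho_{N,p}(C)=\sum_{w\in C,\ |w|\le N}\pi(w)\,\frac{P_{N-|w|}(-\delta(w))}{P_N(0)}.
\end{equation}
The largest atom of the binomial law is $\Theta(1/s_m)$, and for $m=N$ it is $P_N(0)$. For $|x|\ge4$, unimodality and Chebyshev's inequality give $P_m(x)\le8s_m^2/|x|^3$. Hence
\begin{equation}\label{eq:binom}
P_N(0)=\Omega(1/s_N),\qquad P_m(x)=O\bigl(s_m^{-1}(1+|x|/s_m)^{-3}\bigr).
\end{equation}

We first sharpen the inequality $\pi(C_0)\le1$ for codes whose words have similar letter counts.

\begin{lemma}\label{lem:local}
Let $M\ge1$ be an integer and let $\lambda\ge1$. Let $C_0$ be a code whose words satisfy $N-2M<|w|\le N$ and $|\delta(w)|\le\lambda s_M$. Then $\pi(C_0)=O(\lambda s_M/s_N)$.
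\end{lemma}

\begin{proof}
If $M>N/10$, use $\pi(C_0)\le1$. Otherwise take an infinite random word whose letters are independent with law $\pi$. Since $C_0$ is a code, $\pi(C_0)^k$ is the expected number of its prefixes in $C_0^k$. There are at most $2kM$ such prefixes. So $\pi(C_0)^k$ is at most $2kM$ times the probability that there is one.

Suppose that there is one, with cut points $0=t_0<\dots<t_k$. Let $I_l$ be the interval of length $M$ that starts at $M\lfloor t_l/M\rfloor$. Given $I_{l-1}$, there are at most four choices for $I_l$.

Fix one of these at most $4^k$ sequences of intervals. Let $Q_ls_M$ be the largest value of $|\delta|$ on a factor inside $I_l$. The variables $Q_l$ are independent, and $\mathbb EQ_l^2\le16$ by Doob's inequality. The factor between $I_{l-1}$ and $I_l$ has length at least $N/2$, and it must satisfy
\[
|\delta|\le(\lambda+Q_{l-1}+Q_l)s_M\le\lambda s_M(1+Q_{l-1})(1+Q_l).
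\]
Conditionally on the letters inside the intervals, these $k$ events are independent. By~\eqref{eq:binom}, the $l$-th has probability at most $K\lambda(s_M/s_N)(1+Q_{l-1})(1+Q_l)$, with $K$ absolute. Since $\mathbb E(1+Q_l)^2\le25$, we obtain
\[
\pi(C_0)^k\le2kM\cdot4^k\,(K\lambda s_M/s_N)^k\,25^{k+1}.
\]
Take $k$-th roots and let $k\to\infty$.
\end{proof}

The words of length $N$ contribute at most $1$ to~\eqref{eq:rho}. Group the shorter words according to the numbers $M,\lambda\in\{1,2,4,\dots\}$ for which
\[
M\le N-|w|<2M,\qquad\lambda/2<1+|\delta(w)|/s_M\le\lambda.
\]
By Lemma~\ref{lem:local} and~\eqref{eq:binom}, one group contributes
\[
O\Bigl(\frac{\lambda s_M}{s_N}\cdot\frac{\lambda^{-3}}{s_M}\cdot s_N\Bigr)=O(\lambda^{-2}).
\]
So each value of $M$ contributes $O(1)$. The numbers $N-|w|$ lie in an interval of length $n$, so only $O(\log n)$ values of $M$ occur. \hfill$\blacksquare$

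\subsection{Proof of Theorem~\ref{thm:main}}

A prefix-free code remains prefix-free when letters are appended to its words. By Lemma~\ref{lem:crit}, it follows that $t(C)\le t$ if and only if the set $C_t=\{w(ab)^t:w\in C\}$ has load at most $1$. We have
\[
\rho_{N+2t,\,p+t}(C_t)=\rho_{N,p}(C)\,\binom Np\Big/\binom{N+2t}{p+t},
\]
and all other terms in the definition of $\rho(C_t)$ vanish. By Vandermonde's identity, the ratio $\binom{N+2t}{p+t}/\binom Np$ is always at least $\binom{2t}t\ge2^t$, and it is at most $4^t$ when $p=N/2$. Theorem~\ref{thm:upper} therefore gives $t(C)\le\log\log n+O(1)$. The code of Theorem~\ref{thm:lower} has $t(C)\ge\frac c2\log\log n$.

Each $\rho_{N,p}$ is additive over disjoint sets, so $\chi(C)\ge\rho(C)$. For the converse, let $k=\lceil\rho(C)\rceil$, and sort the words of $C$ into classes by their letter counts. From each class, say of size $m$, give $\lfloor m/k\rfloor$ words to each of $k$ sets. These sets have load at most $1$.

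Fewer than $k$ words remain in each class. Apart from at most two powers of a single letter, they can be divided into $k$ sets with at most one word from each class. Each such set is commutatively prefix, because the words $a^{i-1}b^ja$ with $i,j\ge1$ form a prefix-free set. Thus
\[
\rho(C)\le\chi(C)\le2\lceil\rho(C)\rceil+2,
\]
and Theorems~\ref{thm:lower} and~\ref{thm:upper} complete the proof. \hfill$\blacksquare$

\section{Further Discussion}

Theorem~\ref{thm:main} determines the order of the largest overhead, but it determines the largest load only up to the exponent of $\log n$. Our exponent $c$ is small, and we have not tried to optimize it. Is the largest load $\Theta(\log n)$?

Our lower bounds do not cover finite \emph{maximal} codes, and we do not know whether the codes constructed here lie in finite maximal codes. In view of~\cite{DGPR}, it is natural to ask whether the load is unbounded on that class as well.

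\end{document}
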